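\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\DeclareMathOperator{\tr}{tr}

\title{Winner-takes-all density estimators:\\
strong consistency and the exact excess log-loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Voronoi-WTA turns the $K$ hypotheses of a Winner-takes-all learner into a
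conditional density on $\bR^d$. Letzelter et al.\ (2024) proved that it
converges weakly when the target space is compact, the density is bounded
below, and training reaches a global minimum. We remove these three
assumptions: for every density and all hypotheses with vanishing quantization
error, we give a necessary and sufficient condition for convergence in total
variation. For optimal hypotheses we then show that the excess negative
log-likelihood is $(\Lambda+o(1))K^{-2/d}$, where $\Lambda$ is an explicit
weighted Fisher information. This holds in every dimension, covers Gaussian
mixtures and Student laws, and uses no conjecture on the shape of the cells.
No isotropic kernel shared by the cells has a smaller constant. For positive
Lipschitz densities on a convex body, a Gaussian kernel of scale $h$ attains
$\Lambda$ if and only if $hK^{1/(2d)}\to\infty$. Finally, recentering the
kernels, with no retraining, improves the rate to $K^{-4/d}$ when these
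densities are smooth.
\end{abstract}

\section{Introduction}

When one input is compatible with many outputs, a predictor should return a
distribution. Winner-takes-all (WTA) training \citep{guzman2012,lee2016}
returns $K$ hypotheses, which quantize the conditional distribution
\citep{rupprecht2017}. \citet{letzelter2024} convert them into a density,
called Voronoi-WTA, by placing a truncated kernel in each Voronoi cell. Their
main theorem states that this estimator converges weakly as $K\to\infty$.

A density estimator is usually judged by its negative log-likelihood (NLL),
which weak convergence does not control. Does the estimated density itself
converge, and how much likelihood is lost with $K$ hypotheses? This paper
answers both questions. Its contributions are the following.
\begin{enumerate}
\item We characterize convergence in total variation for arbitrary densities
and non-optimal hypotheses (Theorem~\ref{th:tv}).
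\item We find the exact asymptotic excess NLL in every dimension, and prove
that no choice of isotropic kernel or scores improves it
(Theorem~\ref{th:kl}). This is the main result.
\item We determine which scaling factors attain it (Theorem~\ref{th:h}).
\item We show that restoring the centroids of the cells gives a faster rate
from the same trained model (Theorem~\ref{th:rec}).
\end{enumerate}

\section{Background}

\subsection{Winner-takes-all training}

Fix an input $x$. Let $Y\sim\bP$ be the target given $x$, with density
$\rho=\rho_x$ on a Borel set $\cY\subset\bR^d$. We extend $\rho$ by zero and
omit $x$ from the notation. The learner predicts distinct hypotheses
$\cZ_K=\{z_1,\dots,z_K\}$. With the quadratic loss, its objective is the
quantization error
\[
\cR(\cZ_K)=\bE[D(Y)^2],\qquad D(y)=\min_k|y-z_k|.
\]
Let $W_k$ be the open Voronoi cell of $z_k$ in $\bR^d$. Set
$\cY^k=W_k\cap\cY$ and $p_k=\bP(\cY^k)$.

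\subsection{Geometrical and probabilistic properties}

Minimizers of $\cR$ are centroidal: $z_k=\bE[Y\mid Y\in\cY^k]$. Scoring heads
\citep{letzelter2023} also predict a probability vector $\gamma$, whose
optimal value is $\gamma=p$. Following \citet{letzelter2024}, an estimator has
the \emph{cell-scoring property} if it gives each cell its true mass, and the
\emph{centroidal property} if it gives each cell its true conditional mean.

By Zador's theorem (Appendix~\ref{app:setup}), the minimal error $\cR_K^*$
satisfies
\[
K^{2/d}\cR_K^*\to J_d\,I^{1/s},\qquad s=\frac d{d+2},\qquad I=\int\rho^s,
\]
where $J_d>0$ depends only on $d$. For instance $J_1=1/12$ and
$J_2=5/(18\sqrt3)$.

\section{Limitations of current guarantees}

Proposition~5.1 of \citet{letzelter2024} assumes that $\cY$ is compact, that
$\rho$ is bounded below on $\cY$, that $\cZ_K$ minimizes $\cR$, and that
$\gamma=p$. This excludes Gaussians and densities that vanish somewhere in
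$\cY$. The conclusion has no rate. It also holds for the Dirac mixture
$\sum_kp_k\delta_{z_k}$, whose NLL is infinite, so it cannot guide the choice
of a kernel or of its scale.

High-resolution theory does give formulas for the divergence lost by
quantization \citep{gupta2003,villard2011}. They assume that the rescaled
volume and inertia matrix of the individual cells converge to limiting
profiles. For optimal hypotheses in dimension $d\ge2$, such statements are
forms of the conjecture of \citet{gersho1979}; see \citet{graf2012} and
\citet{aydin2026}. We therefore need an argument that does not identify the
cells.

\section{Conditional density approximation}

\subsection{Voronoi-WTA}

For a measurable radial kernel $\psi\ge0$, the Voronoi-WTA density is
\begin{equation}\label{eq:vwta}
\hat\rho_K(y)=\gamma_k\,\frac{\psi(|y-z_k|)}{\int_{\cY^k}\psi(|y'-z_k|)\,dy'}
\qquad(y\in\cY^k).
\end{equation}
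It vanishes outside $\cY$ and on cells with $\gamma_k=0$. On the other cells
the denominator must lie in $(0,\infty)$.

Usually $\psi(t)=\kappa(t/h)$, with a scaling factor $h=h_K$. We call the
profile $\kappa:[0,\infty)\to(0,1]$ \emph{admissible} if it is continuous and
non-increasing, $\kappa(0)=1$, $\kappa(|\cdot|)$ is integrable on $\bR^d$, and
\begin{equation}\label{eq:adm}
\inf_{t\ge\varepsilon}\kappa(t/2)/\kappa(t)>1
\quad\text{for every }\varepsilon>0.
\end{equation}
The Gaussian profile $\exp(-t^2/2)$ and the Laplace and Student profiles are
admissible. If $\cY$ is bounded we allow $h=\infty$, which gives the uniform
kernel.

\subsection{Recentered Voronoi-WTA}

Truncation moves the mean of a kernel, so \eqref{eq:vwta} generally lacks the
centroidal property. We restore it by setting
\begin{equation}\label{eq:rec}
\tilde\rho_K(y)=\frac{\gamma_k}{V_k(\theta_k)}
\exp\Big(\theta_k\cdot(y-z_k)-\frac{|y-z_k|^2}{2h^2}\Big)
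\qquad(y\in\cY^k),
\end{equation}
where $\theta_k\in\bR^d$ minimizes the convex function
\[
V_k(\theta)=\int_{\cY^k}
\exp\Big(\theta\cdot(y-z_k)-\frac{|y-z_k|^2}{2h^2}\Big)dy .
\]
The equation $\nabla V_k(\theta_k)=0$ says that the cell has mean $z_k$ under
$\tilde\rho_K$. For finite $h$, this just moves the center of the kernel to
$z_k+h^2\theta_k$. Computing $\theta_k$ requires the hypotheses but no data.

\section{Theoretical properties}

This section states the results. All proofs are in Appendix~\ref{app:theory}.

\subsection{Convergence in total variation}

\begin{theorem}\label{th:tv}
Let $\rho$ be any probability density on any Borel set $\cY\subset\bR^d$. Let
$\cZ_K$ be any hypotheses such that $D(Y)\to0$ in probability, which holds if
$\cR(\cZ_K)\to0$.
\begin{enumerate}
\item[(a)] If $\|\gamma-p\|_1\to0$, then Voronoi-WTA converges weakly to $\bP$
for every sequence of kernels.
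\item[(b)] For an admissible profile, $\|\hat\rho_K-\rho\|_{L^1}\to0$ if and
only if $\|\gamma-p\|_1\to0$ and $D(Y)/h_K\to0$ in probability.
\item[(c)] If $\cR(\cZ_K)=O(K^{-2/d})$, the last condition is equivalent to
$h_KK^{1/d}\to\infty$.
\end{enumerate}
\end{theorem}

Part (a) already contains Proposition~5.1 of \citet{letzelter2024}. The
sufficiency in (b) follows from a bound valid for every finite $K$
(Proposition~\ref{pr:tv}).

\subsection{Exact excess log-loss}

The excess NLL of a density $q$ is $\KL(\rho\|q)=\int\rho\log(\rho/q)$. We
study it under the following assumptions.

\begin{assumption}[Local regularity]\label{as:reg}
The set $\cY$ is $\bR^d$ or a convex body, that is, a compact convex set with
non-empty interior. For some $\varepsilon>0$,
$\bE|Y|^{2+\varepsilon}<\infty$. The density $\rho$ is positive and locally
Lipschitz on an open subset $\Omega$ of $\bR^d$ with $\bP(\Omega)=1$.
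\end{assumption}

\begin{assumption}[Optimality]\label{as:opt}
For each $K$, $\cZ_K$ minimizes $\cR$.
\end{assumption}

For $y\in\cY$, let $\tau(y)$ be the supremum of the $r\in(0,1]$ such that
$\log\rho$ is finite and $(1/r)$-Lipschitz on $\cY\cap B(y,r)$. Set
\[
N(y)=\rho(y)^{-1/(d+2)}\big/\tau(y),
\]
with $\tau(y)=0$ and $N(y)=\infty$ if there is no such $r$. Informally, the
cells resolve the variations of $\rho$ near $y$ once $K\gg N(y)^d$.

\begin{assumption}[Integrability]\label{as:tail}
$\bE[N(Y)^2\log(2+N(Y))]<\infty$.
\end{assumption}

We call $\rho$ \emph{regular} if $\cY$ is a convex body on which $\rho$ is
positive and Lipschitz. Then $N$ is bounded, and Assumptions~\ref{as:reg} and
\ref{as:tail} hold. Section~\ref{sec:ex} gives examples that are not regular.
Define
\begin{equation}\label{eq:Lambda}
\Lambda(\rho)=\frac{J_d}{2d}\Big(\int\rho^{\frac d{d+2}}\Big)^{2/d}
\int_\Omega|\nabla\log\rho|^2\,\rho^{\frac d{d+2}}\ \in[0,\infty].
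\end{equation}

\begin{theorem}\label{th:kl}
Let $d\ge1$ and let Assumptions~\ref{as:reg} and \ref{as:opt} hold.
\begin{enumerate}
\item[(a)] For all kernels $\psi$ and scores $\gamma$ in \eqref{eq:vwta},
which may depend on $K$ and on $\rho$,
\[
\liminf_{K\to\infty}K^{2/d}\,\KL(\rho\|\hat\rho_K)\ge\Lambda(\rho).
\]
\item[(b)] Suppose also that Assumption~\ref{as:tail} holds and $\gamma=p$.
Use the Gaussian kernel with any fixed $h$, or the uniform kernel if $\cY$ is
bounded. Then
\[
\lim_{K\to\infty}K^{2/d}\,\KL(\rho\|\hat\rho_K)=\Lambda(\rho)<\infty.
\]
\end{enumerate}
\end{theorem}

The last integral in \eqref{eq:Lambda} is $\bE[N^2]$ with $1/\tau$ replaced by
$|\nabla\log\rho|$. Assumption~\ref{as:tail} is thus a locally uniform
version, with an extra logarithm, of the condition $\Lambda(\rho)<\infty$,
which (a) shows to be necessary for the rate $K^{-2/d}$.

\smallskip\noindent\textit{Idea of the proof.}
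A small cell contributes half the variance of $\log\rho$ over that cell. To sum
these variances, we show that the error $y-z_k$ is isotropic on average.
Otherwise a local linear deformation would violate Zador's theorem. For (a),
the key fact is that the field equal to $\beta(|y-z_k|)(y-z_k)$ on each cell
is, for any function $\beta$, the gradient of a function of $D$. This function
is continuous across cell boundaries. Integration by parts then shows that no
radial kernel correlates with the slope of $\rho$.

\subsection{Choice of the scaling factor}

\begin{theorem}\label{th:h}
Let $\rho$ be regular, let Assumption~\ref{as:opt} hold, and use $\gamma=p$
and the Gaussian kernel. There are numbers $B_K$, independent of $h_K$ and
bounded away from $0$ and $\infty$, such that if $h_KK^{1/d}\to\infty$ then
\[
\KL(\rho\|\hat\rho_K)=\frac{\Lambda(\rho)+o(1)}{K^{2/d}}
+\frac{B_K+o(1)}{h_K^4K^{4/d}}.
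\]
For an arbitrary sequence $h_K$, we have
$K^{2/d}\KL(\rho\|\hat\rho_K)\to\Lambda(\rho)$ if and only if
$h_KK^{1/(2d)}\to\infty$.
\end{theorem}

So consistency requires a kernel much wider than the cells, while optimality
requires a kernel much wider than the square root of their size.

\subsection{A faster rate from the centroidal property}

\begin{theorem}\label{th:rec}
In the setting of Theorem~\ref{th:kl}(b), the estimator \eqref{eq:rec} is well
defined and has both the centroidal and the cell-scoring properties. Moreover,
\[
\KL(\rho\|\tilde\rho_K)\le\KL(\rho\|\hat\rho_K)\ \text{ for every }K,
\qquad \KL(\rho\|\tilde\rho_K)=o(K^{-2/d}).
\]
If $\rho$ is regular and $\nabla\rho$ is Lipschitz on $\cY$, then
$\KL(\rho\|\tilde\rho_K)=O(K^{-4/d})$.
\end{theorem}

\section{Examples}\label{sec:ex}

\textbf{Gaussian mixtures and Student laws.}
Assumption~\ref{as:tail} holds as soon as
$\bE N^{2+\varepsilon}=\int\rho^{(d-\varepsilon)/(d+2)}\tau^{-2-\varepsilon}$
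is finite for some $\varepsilon>0$. This is the case for finite mixtures of
non-degenerate Gaussians, where $1/\tau(y)\le C(1+|y|)$. It is also the case
for Student laws with more than two degrees of freedom, where $1/\tau$ is
bounded. For a Gaussian with covariance $\Sigma$, \eqref{eq:Lambda} gives
\[
\Lambda=\pi J_d\Big(1+\frac2d\Big)^{2+d/2}(\det\Sigma)^{1/d}\,
\frac{\tr\Sigma^{-1}}d ,
\]
which equals $3\sqrt3\,\pi/4$ when $d=1$.

\smallskip\noindent\textbf{Beta laws.}
Let $\rho\propto y^{a-1}(1-y)^{b-1}$ on $[0,1]$. If $a\ne1$, then near $0$ we
have $\tau\asymp y$ and
$\rho N^2\asymp\rho^s|\nabla\log\rho|^2\asymp y^{(a-1)/3-2}$. Hence
Assumption~\ref{as:tail} holds if $a,b\in\{1\}\cup(4,\infty)$, and
$\Lambda=\infty$ otherwise. In all cases $K^{2}\KL\to\Lambda$.

\smallskip\noindent\textbf{Comparison to the histogram.}
WTA never has a larger quantization error than a regular grid. This advantage
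does not extend to the NLL. For a regular density on $[0,1]^d$, the histogram
with $K$ equal cubes has $K^{2/d}\KL\to\Lambda^{\mathrm H}
=\frac1{24}\int\rho|\nabla\log\rho|^2$ (Appendix~\ref{app:h}). Thus, for
non-constant $\rho$,
\[
\frac{\Lambda}{\Lambda^{\mathrm H}}=\frac{12J_d}{d}\,I^{2/d}\,
\frac{\int\rho^s|\nabla\log\rho|^2}{\int\rho\,|\nabla\log\rho|^2}.
\]
For $\rho\propto\exp(-ty_1)$ the ratio is $12J_dI^{1/s}/d$, which tends to $0$
as $t\to\infty$. For $\rho\propto(y_1+t)^{1/s}$ it grows like $\log(1/t)$ as
$t\downarrow0$. In every dimension, either method can therefore win by an
arbitrarily large factor. By Theorem~\ref{th:rec}, the recentered estimator
eventually beats both for every non-constant regular density.

\section{Related work}

\textbf{Voronoi density estimation.}
Voronoi-WTA is due to \citet{letzelter2024}. It adapts the truncated kernels
of \citet{polianskii2022}, who prove weak convergence for random generators.
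It is classical that shrinking cells give $L^1$ consistency of histograms
\citep{lugosi1996}, and the sufficiency in Theorem~\ref{th:tv}(b) follows that
pattern. Bounding a cell by finding generators in enough directions is also a
known device \citep{devroye2017}. Within each cell, \eqref{eq:rec} is an
information projection \citep{csiszar1975}.

\smallskip\noindent\textbf{High-resolution quantization.}
The closest results to Theorem~\ref{th:kl}(b) are those of \citet{poor1988},
\citet{gupta2003} and \citet{villard2011} on quantized hypothesis testing. The
last of these assumes a bounded convex domain, positive $C^3$ densities, and
uniform convergence of the rescaled cell volumes and inertia matrices (their
Assumptions 1, 3 and 4). Formally inserting Gersho's conjectured cells in the
Gupta--Hero formula yields \eqref{eq:Lambda}. What is new here, to our
knowledge, is a proof for actual optimal quantizers in every dimension,
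including unbounded supports, together with the lower bound over all isotropic
kernels and the scale thresholds.

\smallskip\noindent\textbf{Geometry of optimal cells.}
Lemma~\ref{le:cells} adapts the insertion and deletion arguments of
\citet{graf2012}; see also \citet{gruber2004}. Localizing Zador's theorem is
standard \citep{bucklew1984,graf2000}. The linear deformation in
Lemma~\ref{le:white} is the idea that \citet{zamir1996} used to show that
optimal \emph{lattices} have white quantization noise.

\section{Limitations}

Like the theorem of \citet{letzelter2024}, these results concern approximation
and do not bound the error caused by a finite training set.
Theorems~\ref{th:kl}--\ref{th:rec} keep their assumption of globally optimal
hypotheses. Assumption~\ref{as:tail} rules out jumps of $\rho$ across
hypersurfaces inside $\cY$. The lower bound concerns a kernel shared by all
cells, as in the definition of Voronoi-WTA.

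\section{Conclusion}

Voronoi-WTA converges in total variation for every density, provided that the
training errors vanish and the kernel is wide compared with the cells. At the
optimum, its excess NLL obeys a Zador-type law with constant
\eqref{eq:Lambda}. Tuning the isotropic kernel cannot lower this constant,
whereas enforcing the centroidal property removes the leading term.

\appendix

\section*{Organization of the Appendix}

Appendix~\ref{app:not} fixes notation and Appendix~\ref{app:setup} lists the
tools. Theorem~\ref{th:tv} is proved in \ref{app:tv}. The geometry of optimal
cells is studied in \ref{app:geo}. Theorems~\ref{th:kl}, \ref{th:h} and
\ref{th:rec} are proved in \ref{app:kl}, \ref{app:h} and \ref{app:rec}.
Appendix~\ref{app:disc} treats inexact scores and averages over the input.

\section{Notations}\label{app:not}

We write $\lambda$ for Lebesgue measure. Constants $c,C>0$ do not depend on
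$K$ and may change from line to line. The cell boundaries, over all $K$, form
a null set, which we ignore. For $y\in W_k$ let $z(y)=z_k$, and set
\[
\delta=K^{-1/d},\qquad f=\log\rho,\qquad e(y)=\frac{y-z(y)}\delta,\qquad
\xi(y)=\frac{f(y)-f(z(y))}\delta .
\]
The functions $z,D,e,\xi$ depend on $K$. Inside $\bE$ and $\bP$, functions are
evaluated at $Y$. We write $\bP_k$ for $\bP$ conditioned on $\cY^k$, $\Var_k$
for the variance under $\bP_k$, and $\Pi$ for the conditional expectation
given the cell. Finally,
\[
\sigma(y)=\frac{J_d}d\,I^{2/d}\rho(y)^{-2/(d+2)},\qquad\text{so that}\qquad
\Lambda(\rho)=\tfrac12\bE[\sigma|\nabla f|^2].
\]

\section{Theoretical results}\label{app:theory}

\subsection{Theoretical setup}\label{app:setup}

We use four published results.
\begin{itemize}
\item \emph{Zador's theorem} \citep[Theorem~6.2]{graf2000}. If $g\ge0$ and
$\int(1+|y|^{2+\varepsilon})g<\infty$ for some $\varepsilon>0$, then
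$\int g^s<\infty$ and
\[
K^{2/d}\inf_{|\cZ|\le K}\int\mathrm{dist}(y,\cZ)^2g(y)\,dy
\to J_d\Big(\int g^s\Big)^{1/s}.
\]
\item \emph{Stationarity} \citep[Theorem~4.1]{graf2000}. An optimal $\cZ_K$
has $K$ points, with $p_k>0$ and $z_k=\bE[Y\mid Y\in\cY^k]$. If $\cY$ is
convex, $z_k$ therefore lies in the interior of $\cY^k$.
\item \emph{Increments} \citep[Proposition~2.3]{graf2012}. For a density with
a finite moment of order $2+\varepsilon$,
\begin{equation}\label{eq:inc}
c\,\delta^{d+2}\le\cR_K^*-\cR_{K+1}^*\le C\delta^{d+2}.
\end{equation}
\item \emph{Poincar\'e's inequality} \citep{acosta2004}. If $W$ is bounded,
open and convex, and $g\in W^{1,1}(W)$ has mean $g_W$, then
$\int_W|g-g_W|\le\frac12\mathrm{diam}(W)\int_W|\nabla g|$.
\end{itemize}

If a density $q$ gives the cell $\cY^k$ mass $\gamma_k$ and conditional law
$Q_k$, the chain rule reads
\begin{equation}\label{eq:chain}
\KL(\rho\|q)=\KL(p\|\gamma)+\sum_kp_k\KL(\bP_k\|Q_k).
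\end{equation}

\begin{lemma}\label{le:var}
If $dQ_k/d\bP_k\propto\exp(-u)$ and $u$ has oscillation at most $\eta$ on
$\cY^k$, then
\[
\tfrac12\exp(-\eta)\Var_k(u)\le\KL(\bP_k\|Q_k)\le\tfrac12\exp(\eta)\Var_k(u).
\]
\end{lemma}

\begin{proof}
Center $u$ under $\bP_k$ and let $\phi(t)=\log\int\exp(-tu)\,d\bP_k$. The
divergence equals $\phi(1)=\int_0^1(1-t)\phi''(t)\,dt$. Here $\phi''(t)$ is
the variance of $u$ under a law whose density with respect to $\bP_k$ lies in
$[\exp(-\eta),\exp(\eta)]$. A variance is the minimum over $m$ of the mean of
$(u-m)^2$, so it changes by a factor in the same interval.
\end{proof}

\subsection{Distribution estimation}\label{app:tv}

In this subsection $\rho$, $\cY$ and $\cZ_K$ are arbitrary. Let
$\omega(r)=\sup_{|b|\le r}\|\rho(\cdot+b)-\rho\|_{L^1}$. This function is
non-decreasing and subadditive, and $\omega(r)\to0$ as $r\to0$. For $y\in W_k$
let $R(y)=\sup_{w\in W_k}|w-z_k|$ be the radius of its cell.

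\begin{lemma}\label{le:radius}
For every $r>0$, \
$\bP(R>9dr)\le(2d+1)\bP(D>r)+2d\,\omega(4\sqrt d\,r)$.
\end{lemma}

\begin{proof}
Suppose that $D\le r$ at $y$ and at the $2d$ points $y+4\sqrt d\,r\,n$, where
$n$ ranges over the signed coordinate vectors. Let $w=z(y)+t\nu$ lie in the
cell of $y$, with $t\ge0$ and $|\nu|=1$. Choose $n$ with
$n\cdot\nu\ge1/\sqrt d$, and a hypothesis $z'$ within $r$ of
$y+4\sqrt d\,r\,n$. Then $\nu\cdot(z'-z(y))\ge2r$ and
$|z'-z(y)|\le6\sqrt d\,r$. The inequality $|w-z(y)|\le|w-z'|$ means
$2t\,\nu\cdot(z'-z(y))\le|z'-z(y)|^2$. Hence $t\le9dr$, and $R(y)\le9dr$.
Conclude with a union bound and $\bP(D(Y+b)>r)\le\bP(D>r)+\omega(|b|)$.
\end{proof}

\begin{proposition}\label{pr:tv}
There is a constant $C_d$, depending only on $d$, such that for every
admissible profile and every $r>0$,
\[
\|\hat\rho_K-\rho\|_{L^1}\le\|\gamma-p\|_1
+C_d\big(\bP(D>r)+\omega(r)\big)+2\big(1-\kappa(9dr/h)\big).
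\]
\end{proposition}

\begin{proof}
Replacing $\gamma$ by $p$ changes $\hat\rho_K$ by $\|\gamma-p\|_1$ in $L^1$,
so assume $\gamma=p$. The cells of radius larger than $9dr$ contribute at most
$2\bP(R>9dr)$, which Lemma~\ref{le:radius} bounds.

Consider any other cell with $p_k>0$, and let
$\bar\rho_k=p_k/\lambda(\cY^k)$. On this cell
$\hat\rho_K\ge\kappa(9dr/h)\bar\rho_k$, and both $\hat\rho_K$ and $\bar\rho_k$
have integral $p_k$. Hence
$\int_{\cY^k}|\hat\rho_K-\bar\rho_k|\le2p_k(1-\kappa(9dr/h))$.

Let $g$ be the convolution of $\rho$ with a standard mollifier supported in
$B(0,r)$. Then $\|\rho-g\|_{L^1}\le\omega(r)$. The gradient of the mollifier
has integral zero, so $\|\nabla g\|_{L^1}\le C_d\,\omega(r)/r$. By
Poincar\'e's inequality,
\[
\int_{\cY^k}|\rho-\bar\rho_k|\le2\int_{\cY^k}|\rho-g_{W_k}|
\le2\int_{W_k}|\rho-g|+18dr\int_{W_k}|\nabla g|.
\]
Summing over these cells completes the proof.
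\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tv}]
(a) By Lemma~\ref{le:radius}, $R(Y)\to0$ in probability. We can couple $Y$
with $\hat Y\sim\hat\rho_K$ so that they share a cell with probability
$1-\frac12\|\gamma-p\|_1$. On that event $|Y-\hat Y|\le2R(Y)$.

(b) Suppose that the two conditions hold. Then $D/\min(1,h_K)\to0$ in
probability, so there are $r_K=o(\min(1,h_K))$ with $\bP(D>r_K)\to0$. Apply
Proposition~\ref{pr:tv} with $r=r_K$.

Conversely, suppose that $\hat\rho_K\to\rho$ in $L^1$. Then
$\|\gamma-p\|_1\le\|\hat\rho_K-\rho\|_{L^1}\to0$. The map
$T(y)=(y+z(y))/2$ sends each $W_k$ into itself, so
$\|g\circ T\|_{L^1}\le2^d\|g\|_{L^1}$ for all $g$. For continuous compactly
supported $g$, write
\[
\hat\rho_K\circ T-\rho=(\hat\rho_K-g)\circ T+(g\circ T-g)+(g-\rho).
\]
The middle term tends to $0$ in $\bP$-probability. If $g$ is close to $\rho$
in $L^1$ and $K$ is large, the other two terms are small in $L^1(\lambda)$.
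They are then small in $\bP$-probability, because $\bP\ll\lambda$. Thus
$\hat\rho_K(T(Y))$ and $\hat\rho_K(Y)$ both converge in probability to
$\rho(Y)>0$. Whenever both are positive, their ratio is
$\kappa(D/2h_K)/\kappa(D/h_K)$. By \eqref{eq:adm}, $D/h_K\to0$ in probability.

(c) If $h_K/\delta\to\infty$, then $\bE[D^2]/h_K^2\to0$. If instead
$h_K\le C\delta$ along a subsequence, the set $\{D\le\varepsilon h_K\}$ is a
union of $K$ balls of total volume at most $C\varepsilon^d$. For small
$\varepsilon$, its probability stays below $1/2$ along that subsequence.
\end{proof}

These arguments apply equally along any subsequence of values of $K$.

\subsection{Geometrical properties}\label{app:geo}

From now on, Assumptions~\ref{as:reg} and \ref{as:opt} hold. We use two
elementary facts. First, $\lambda(\cY\cap B(y,r))\ge cr^d$ for $y\in\cY$ and
$r\le1$. Second, $\tau$ is $1$-Lipschitz on $\cY$, since
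$B(y',r-|y-y'|)\subset B(y,r)$. In particular $N$ is bounded on compact
subsets of $\Omega$.

\subsubsection{Size of the cells}

\begin{lemma}\label{le:cells}
There is a constant $A$ with the following properties. Call a cell $\cY^k$
\emph{resolved} if it contains a point $y_0$ with $16A\delta N(y_0)\le1$.
\begin{enumerate}
\item[(i)] On a resolved cell, $f$ has oscillation at most $1$, and pointwise
\[
D\le1,\qquad |e|\le AN,\qquad |\xi|\le2AN .
\]
\item[(ii)] For each compact $F\subset\Omega$ there are $0<a<b$ such that, for
large $K$, every cell meeting $F$ is resolved and satisfies
$B(z_k,a\delta)\subset\cY^k\subset B(z_k,b\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau(y)>0$ and $t=\min(D(y),\tau(y))$. Adding the hypothesis $y$ lowers
$D^2$ by at least $(3t/4)^2-(t/4)^2=t^2/2$ on $\cY\cap B(y,t/4)$. On this set
$\rho\ge\rho(y)/3$. The upper bound in \eqref{eq:inc} gives
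$\rho(y)t^{d+2}\le C\delta^{d+2}$. So, for a constant $A$,
\begin{equation}\label{eq:cover}
\min(D(y),\tau(y))\le A\delta\rho(y)^{-1/(d+2)}=A\delta N(y)\tau(y).
\end{equation}

(i) Put $\tau_0=\tau(y_0)$ and $\ell=2A\delta N(y_0)\tau_0\le\tau_0/8$. Let
$y\in\cY\cap B(y_0,\tau_0/2)$. Then $\rho(y)\ge\rho(y_0)/3$, so the right side
of \eqref{eq:cover} is at most $\ell$. Since $\tau(y)\ge\tau_0/2>\ell$, we get
\begin{equation}\label{eq:cover2}
D(y)\le A\delta N(y)\tau(y)\le\ell .
\end{equation}
If also $y\in\cY^k$, then $|y-y_0|\le2\ell\le\tau_0/4$. The cell is convex, so
it lies entirely within distance $\tau_0/4$ of $y_0$. On the whole cell,
therefore, \eqref{eq:cover2} holds, $f$ is $(1/\tau_0)$-Lipschitz, and
$\tau\le\min(1,2\tau_0)$. The claims follow.

(ii) Since $N$ is bounded on $F$, for large $K$ the cells meeting $F$ are
resolved, with $y_0\in F$. By \eqref{eq:cover2} they satisfy
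$\cY^k\subset B(z_k,b\delta)$ for a constant $b$. These balls lie in a fixed
compact subset of $\Omega$, so $p_k\le C\delta^d$. Delete $z_k$ and assign its
cell to another hypothesis $z_l$. By stationarity this costs
$p_k|z_k-z_l|^2$, which must be at least
$\cR^*_{K-1}-\cR^*_K\ge c\delta^{d+2}$. Hence $|z_k-z_l|\ge2a\delta$ for a
constant $a>0$ and all $l\ne k$.
\end{proof}

Apply (ii) with $F=\{y\}$, where $f$ is differentiable at $y$. By Rademacher's
theorem, for $\bP$-almost every $y$ the cell of $y$ is eventually resolved,
its radius is $O(\delta)$, and
\begin{equation}\label{eq:lin}
\xi(y)-\nabla f(y)\cdot e(y)\to0 .
\end{equation}

\subsubsection{Averages over the cells}

\begin{lemma}\label{le:white}
Let $v$ be a bounded measurable vector field and $S$ a bounded measurable
field of symmetric matrices.
\begin{enumerate}
\item[(i)] The sequence $(|e(Y)|^2)_K$ is uniformly integrable.
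\item[(ii)] $\bE[e^\top Se]\to\bE[\sigma\tr S]$. In particular
$\bE[(v\cdot e)^2]\to\bE[\sigma|v|^2]$.
\item[(iii)] $\Pi(v\cdot e)\to0$ in $L^2(\bP)$.
\item[(iv)] If the measurable functions $\beta_K:[0,\infty)\to\bR$ are
uniformly bounded and vanish outside a fixed interval $[0,b]$, then
$\bE[\beta_K(|e|)\,v\cdot e]\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We know that $\bE|e|^2\to J_dI^{1/s}$. If uniform integrability fails,
there are $\varepsilon>0$, indices $K_j\to\infty$ and sets $E_j$ such that
$\bP(E_j)\le2^{-j}$ and $\bE[|e|^2\one_{E_j}]\ge\varepsilon$ at $K=K_j$. Let
$G_n=\bR^d\setminus\bigcup_{j\ge n}E_j$. Zador's theorem for $\rho\one_{G_n}$
gives
\[
J_dI^{1/s}\ge\varepsilon+J_d\Big(\int_{G_n}\rho^s\Big)^{1/s}.
\]
As $n\to\infty$ the integral increases to $I$, a contradiction.

(ii) First take $S=S_0\one_Q$, with $S_0$ constant and $Q$ an open cube. Fix
$t\in\bR$ and compact sets $F_1\subset\Omega\cap Q$ and
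$F_2\subset\Omega\setminus\overline Q$. Define $T(y)=\exp(tS_0)y+m$ on $Q$ and
$T(y)=y$ elsewhere. Choose $m$ so that $T(F_1)$ and $F_2$ are disjoint.

Let $K$ be large and $y\in F_1\cup F_2$. By Lemma~\ref{le:cells}(ii), the
points $y$ and $z(y)$ are both inside $Q$ or both outside. Hence
\[
\delta\,|\exp(tS(y))e(y)|=|T(y)-T(z(y))|\ge\mathrm{dist}(T(y),T(\cZ_K)).
\]
The image of $\rho\one_{F_1\cup F_2}\,dy$ under $T$ has a compactly supported
density $g$, with
\[
\int g^s=\exp\big((1-s)t\tr S_0\big)\int_{F_1}\rho^s+\int_{F_2}\rho^s .
\]
Apply Zador's theorem to $g$. Then let $F_1$ and $F_2$ exhaust their open
sets. Since $(1-s)/s=2/d$, we obtain
\begin{align*}
\liminf_K\bE|\exp(tS)e|^2
&\ge J_d\Big(I+\big(\exp((1-s)t\tr S_0)-1\big)\int_Q\rho^s\Big)^{1/s}\\
&=J_dI^{1/s}+2t\,\bE[\sigma\tr S]+O(t^2).
\end{align*}
On the other hand, uniformly in $K$,
\[
\bE|\exp(tS)e|^2=\bE|e|^2+2t\,\bE[e^\top Se]+O(t^2).
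\]
Letting $t\to0$ from each side proves (ii) for this $S$. A general $S$ is the
limit in $\bP$-probability of uniformly bounded finite sums of such fields. By
(i) and $\bE\sigma<\infty$, the statement passes to the limit.

(iii) Suppose first that $v$ is bounded and uniformly continuous. Stationarity
gives $\Pi((v\circ z)\cdot e)=0$. Also $v-v\circ z$ is bounded and tends to
$0$ in probability, so $(v-v\circ z)\cdot e\to0$ in $L^2(\bP)$ by (i). A
general $v$ is the limit in probability of uniformly bounded fields of this
kind, and we use (i) again.

(iv) Let $\Phi_K(y)=\delta\int_0^{D(y)/\delta}r\beta_K(r)\,dr$. This function
is Lipschitz on $\bR^d$ and uniformly $O(\delta)$. Its gradient is
$\beta_K(|e|)e$ almost everywhere. By integration by parts,
$\int\nabla\Phi_K\cdot g\to0$ for every smooth compactly supported field $g$.
The gradients are uniformly bounded, so this extends to every
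$g\in L^1(\lambda)$. Take $g=\rho v$.
\end{proof}

\subsection{Asymptotic log-loss}\label{app:kl}

\subsubsection{Lower bound for all isotropic kernels}

\begin{proof}[Proof of Theorem~\ref{th:kl}(a)]
Write $q=\hat\rho_K$. We may assume that the lower limit is finite, and pass
to a subsequence that attains it. Then $\KL(\rho\|q)\le C\delta^2$. On
$\Omega$, define $w$ by $1+\delta w=\sqrt{q/\rho}$. The inequality
$\int(\sqrt q-\sqrt\rho)^2\le\KL(\rho\|q)$ gives $\bE w^2\le C$.

Fix a compact $F\subset\Omega$ with $\bP(F)>0$, and take $a,b$ from
Lemma~\ref{le:cells}(ii). Let $U$ be the union of the cells meeting $F$. For
large $K$, $U$ lies in a fixed compact subset of $\Omega$, and $e$ and $\xi$
are uniformly bounded on $U$. The function $g=\one_F\nabla f\cdot e$ is then
uniformly bounded, and by Lemma~\ref{le:white}(ii),
\begin{equation}\label{eq:g}
\bE g^2\to\bE[\sigma|\nabla f|^2\one_F].
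\end{equation}

\emph{Step 1: a cell term and a radial term.}
On $U$, define $\tilde w$ by
\[
1+\delta\tilde w=\sqrt{q/(\rho\circ z)}=(1+\delta w)\exp(\delta\xi/2).
\]
By \eqref{eq:lin} and bounded convergence,
\begin{equation}\label{eq:wt}
\bE[\tilde w^2\one_U]\le C,\qquad
\one_F(\tilde w-w)-\tfrac12g\to0\ \text{ in }L^2(\bP).
\end{equation}
The divergence is finite, so $q>0$ almost everywhere on $U$. Thus
$\sqrt{\psi(|\cdot|)}$ has a positive finite Lebesgue mean on $B(0,a\delta)$.
Multiplying $\psi$ by a constant does not change $q$, so we may take this mean
to be $1$. Define $\beta$ by $1+\delta\beta(t)=\sqrt{\psi(\delta t)}$. By
\eqref{eq:vwta}, on $U$ we have
\begin{equation}\label{eq:prod}
1+\delta\tilde w=(1+\delta\alpha)\big(1+\delta\beta(|e|)\big),
\end{equation}
where $\alpha$ is constant on each cell and $1+\delta\alpha>0$. Set $\alpha=0$
outside $U$.

Averaging \eqref{eq:prod} over $B(z_k,a\delta)$ shows that the value of
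$\alpha$ on $\cY^k$ is the Lebesgue mean of $\tilde w$ on that ball. The ball
fills at least a fraction $(a/b)^d$ of the cell, and $\rho$ is bounded above
and below on $U$. Jensen's inequality gives
$\bE\alpha^2\le C\,\bE[\tilde w^2\one_U]\le C$.

\emph{Step 2: neither term correlates with $g$.}
By \eqref{eq:prod}, $\beta(|e|)=(\tilde w-\alpha)/(1+\delta\alpha)$. The $L^2$
bounds then imply that $\one_F(\beta(|e|)-\tilde w+\alpha)\to0$ in
probability. Let $\beta^M$ be $\beta$ clipped to $[-M,M]$ on $[0,b]$, and zero
beyond $b$. Clipping is $1$-Lipschitz and changes a number $t$ by at most
$t^2/M$. By bounded convergence,
\[
\limsup_K\bE\big[\one_F\,|\beta^M(|e|)-\tilde w+\alpha|\big]\le C/M .
\]
Lemma~\ref{le:white}(iii) gives $\bE[\alpha g]=\bE[\alpha\,\Pi g]\to0$.
Lemma~\ref{le:white}(iv) gives $\bE[\beta^M(|e|)g]\to0$. Letting $M\to\infty$,
we get $\bE[\tilde wg]\to0$. With \eqref{eq:wt}, this yields
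\begin{equation}\label{eq:corr}
\bE[wg]=-\tfrac12\bE g^2+o(1).
\end{equation}

\emph{Step 3: back to the divergence.}
Let $H(t)=t^2+2t-2\log(1+t)$. This function is non-negative, and
$H(t)\sim2t^2$ as $t\to0$. Since $\bE(1+\delta w)^2\le1$,
\[
\KL(\rho\|q)=-2\,\bE\log(1+\delta w)\ge\bE H(\delta w)
\ge(2-o(1))\,\delta^2\,\bE\bar w^2,
\]
where $\bar w=w\one_{\{|w|\le\delta^{-1/2}\}}$. We have
$\bE|w-\bar w|\le C\delta^{1/2}$ and $2\bar w^2\ge-2\bar wg-\frac12g^2$. By
\eqref{eq:corr} and \eqref{eq:g},
\[
\liminf_K\delta^{-2}\KL(\rho\|q)\ge\tfrac12\bE[\sigma|\nabla f|^2\one_F].
\]
Let $F$ increase to $\Omega$ and use monotone convergence.
\end{proof}

\subsubsection{Upper bound}

We prove a slightly more general bound, which also serves for
Theorem~\ref{th:rec}. Let $v$ be a continuous compactly supported vector
field. Let $q^v$ be given by \eqref{eq:rec} with $\gamma=p$, where $\theta_k$
is replaced by $v(z_k)$ on resolved cells and by $0$ on the others. Note that
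$q^0=\hat\rho_K$.

\begin{proposition}\label{pr:upper}
In the setting of Theorem~\ref{th:kl}(b),
\[
\limsup_K\delta^{-2}\KL(\rho\|q^v)\le\tfrac12\bE[\sigma|\nabla f-v|^2].
\]
\end{proposition}

\begin{proof}
We split the sum in \eqref{eq:chain} into two parts.

\emph{Resolved cells.} Here $dQ_k/d\bP_k\propto\exp(-u)$, with
\[
u=\delta\xi-\delta\,(v\circ z)\cdot e+D^2/(2h^2).
\]
Let $\eta(y)$ be the oscillation of $u$ on the cell of $y$. By
Lemma~\ref{le:cells}(i), $|u|\le C\delta N$ and $\eta\le C$. By \eqref{eq:lin}
and the sentence before it, $\eta\to0$ and
$u/\delta-(\nabla f-v)\cdot e\to0$ almost surely. Lemma~\ref{le:var} bounds
the contribution of the resolved cells by the integral of
$\frac12\exp(\eta)u^2\rho$ over their union. For compact $F\subset\Omega$,
bounded convergence on $F$ and Lemma~\ref{le:white}(ii) give
\[
\limsup_K\delta^{-2}\sum_{\text{resolved}}p_k\KL(\bP_k\|Q_k)
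\le\tfrac12\bE[\sigma|\nabla f-v|^2\one_F]+C\,\bE[N^2\one_{F^c}],
\]
where $C$ does not depend on $F$. The last term vanishes as $F$ increases to
$\Omega$.

\emph{Unresolved cells.} Let $G$ be their union. On $G$ we have
$N>1/(16A\delta)$, and hence
\[
1\le C\delta^2N^2,\qquad 1+\log K\le C\log(2+N).
\]
Also $1\ge\bP(B(y,\tau(y)))\ge c\rho(y)\tau(y)^d$ on $\Omega$. This gives
$N\ge c\rho^{1/d-1/(d+2)}$, so $\log_+\rho\le C\log(2+N)$. By
Assumption~\ref{as:tail},
\begin{equation}\label{eq:bad}
\bE\big[(1+\log K+\log_+\rho)\one_G\big]
\le C\delta^2\,\bE\big[N^2\log(2+N)\one_{\{16A\delta N>1\}}\big]=o(\delta^2).
\end{equation}
In particular $\bP(G)\to0$, so $\bE[D^2\one_G]=o(\delta^2)$ by
Lemma~\ref{le:white}(i). On an unresolved cell,
\[
p_k\KL(\bP_k\|Q_k)=\int_{\cY^k}\Big(\log\rho+\frac{D^2}{2h^2}\Big)\rho
+p_k\log V_k(0)+p_k\log\frac1{p_k}.
\]
Here $V_k(0)\le\min\{(2\pi h^2)^{d/2},\lambda(\cY)\}<\infty$. Moreover
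$p_k\log(1/p_k)\le4p_k\log K+K^{-4}$, because $\log t\le t$. By
\eqref{eq:bad}, the unresolved cells contribute at most
$o(\delta^2)+K^{-3}=o(\delta^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:kl}(b)]
Since $|\nabla f|\le1/\tau$ almost everywhere on $\Omega$, we have
$\Lambda(\rho)\le C\,\bE N^2<\infty$. Combine part (a) with
Proposition~\ref{pr:upper} for $v=0$.
\end{proof}

\subsection{Scaling factor}\label{app:h}

\begin{proof}[Proof of Theorem~\ref{th:h}]
As $N$ is bounded, all cells are resolved for large $K$, and $e$ and $\xi$ are
uniformly bounded on $\cY$. Suppose that $h/\delta\to\infty$. Then
$u=\delta\xi+\delta^2|e|^2/(2h^2)$ tends to zero uniformly, so
Lemma~\ref{le:var} gives
\[
\KL(\rho\|\hat\rho_K)=\big(\tfrac12+o(1)\big)\,\bE[(u-\Pi u)^2].
\]
By \eqref{eq:lin} and Lemma~\ref{le:white}(iii),
$\xi-\Pi\xi-\nabla f\cdot e\to0$ in $L^2(\bP)$. Parts (ii) and (iv) of that
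lemma then give
\[
\bE[(\xi-\Pi\xi)^2]\to2\Lambda(\rho),\qquad \bE[(\xi-\Pi\xi)\,|e|^2]\to0 .
\]
The cross term in $\bE[(u-\Pi u)^2]$ is therefore
$o(\delta^3/h^2)=o(\delta^2+\delta^4/h^4)$. This proves the expansion with
\[
B_K=\tfrac18\sum_kp_k\Var_k(|e|^2).
\]
These numbers are positive and bounded above.

To bound them below, first draw $y$ uniformly in the convex cell $\cY^k$.
Given the direction of $y-z_k$, the variable $|e|^2$ is a constant times
$T^{2/d}$, with $T$ uniform on $[0,1]$. We have
$\Var(T^{2/d})=4(d+2)^{-2}\,\bE T^{4/d}$. By the law of total variance, the
variance of $|e|^2$ is at least $4(d+2)^{-2}$ times the mean of $|e|^4$. The
density of $\bP_k$ with respect to the uniform law is bounded above and below,
uniformly in $k$ and $K$. Hence
$B_K\ge c\,\bE|e|^4\ge c\,(\bE|e|^2)^2$, which is bounded below by Zador's
theorem.

When $h/\delta\to\infty$, the expansion shows that
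$\delta^{-2}\KL\to\Lambda(\rho)$ if and only if $h^2/\delta\to\infty$. If
instead $h/\delta$ is bounded along a subsequence, then $h^2/\delta$ does not
tend to infinity. In that case the divergence does not tend to zero, by
Theorem~\ref{th:tv} and Pinsker's inequality.
\end{proof}

For the histogram of Section~\ref{sec:ex}, let the $z_k$ be the centers of the
cubes. Then $e$ is bounded and periodic, and $ee^\top$ converges weakly-$*$ to
$\mathrm{Id}/12$. Also $\Pi e=O(\delta)$, because $\rho$ is regular. Parts
(i)--(iii) of Lemma~\ref{le:white} thus hold with $\sigma=1/12$. The
computation above with $h=\infty$ gives the classical constant
$\Lambda^{\mathrm H}$.

\subsection{Recentered estimator}\label{app:rec}

\begin{proof}[Proof of Theorem~\ref{th:rec}]
The function $V_k$ is finite, smooth and strictly convex. It tends to infinity
with $|\theta|$, because $z_k$ is interior to $\cY^k$. So $\theta_k$ exists
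and is unique. The equations $\nabla V_k(\theta_k)=0$ and $\gamma=p$, together
with stationarity, give the two properties.

Let $Q_{k,\theta}$ be the law on $\cY^k$ defined by \eqref{eq:rec} with
parameter $\theta$. Since $\int(y-z_k)\,d\bP_k=0$,
\[
\KL(\bP_k\|Q_{k,\theta})=\KL(\bP_k\|Q_{k,0})+\log V_k(\theta)-\log V_k(0).
\]
Thus $\theta_k$ minimizes this divergence, and
$\KL(\rho\|\tilde\rho_K)\le\KL(\rho\|q^v)$ for every $v$. The case $v=0$ is
the first inequality of the theorem. The measure $\sigma\,d\bP$ is finite and
$\nabla f\in L^2(\sigma\,d\bP)$. We can therefore choose $v$ so that the bound
of Proposition~\ref{pr:upper} is arbitrarily small. This gives the rate
$o(\delta^2)$.

Finally, let $\rho$ be regular with a Lipschitz gradient, so that $\nabla f$
is Lipschitz. Compare $\theta_k$ with $\theta=\nabla f(z_k)$. The
corresponding function
\[
u(y)=f(y)-f(z_k)-\nabla f(z_k)\cdot(y-z_k)+D(y)^2/(2h^2)
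\]
satisfies $|u|\le CD^2\le C\delta^2$ on $\cY$. Lemma~\ref{le:var} gives
$\KL(\rho\|\tilde\rho_K)\le C\delta^4$.
\end{proof}

\subsection{Discussion of the assumptions}\label{app:disc}

\textbf{Inexact scores.} By \eqref{eq:chain}, using scores $\gamma\ne p$ adds
exactly $\KL(p\|\gamma)$ to the divergence. The limit in
Theorem~\ref{th:kl}(b) is unchanged if and only if this term is $o(K^{-2/d})$.

\smallskip\noindent\textbf{Averaging over inputs.} Suppose that the densities
$\rho_x$ are regular on the same $\cY$, with a common positive lower bound and
a common Lipschitz constant. Take optimal hypotheses that are measurable in
$x$, with $\gamma=p$ and a fixed Gaussian kernel. The function
$u=f-f\circ z+D^2/(2h^2)$ satisfies $|u|\le CD\le C$. By Lemma~\ref{le:var} and
comparison with a grid,
\[
\KL(\rho_x\|\hat\rho_{x,K})\le C\,\cR_K^*(\rho_x)\le CK^{-2/d}
\]
uniformly in $x$. Dominated convergence and Theorem~\ref{th:kl}(b) then give
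the test loss for a random input $X$:
\[
\bE[-\log\hat\rho_{X,K}(Y)]=\bE[-\log\rho_X(Y)]
+\frac{\bE[\Lambda(\rho_X)]+o(1)}{K^{2/d}} .
\]

\end{document}
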